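# Approximating the Wasserstein distance from exchangeability of a completely random vector within a factor below √2 is NP-hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Catalano, Lijoi and Prünster measure the dependence of a completely random vector by its Wasserstein distance from exchangeability, and bound this distance through the Lévy intensity. We determine how far such bounds can be improved in the worst case. For equal marginals with finite second moments, their bound is always within a factor √2 of the distance, and so is a bound that uses only variance and correlation. Our main result is that, unless P = NP, no polynomial-time bound guarantees a smaller factor for intensities with finitely many rational jump sizes, even homogeneous ones. For nonhomogeneous intensities, the supremum over Borel sets produces the same threshold by itself. For the distance between two homogeneous vectors with gamma marginals, every constant factor is NP-hard to achieve. Finally, we construct homogeneous compound random measures for which the supremum is not attained on the whole space. Evaluating the distance there can lose a factor arbitrarily close to √2.

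*Key words and phrases.* Bayesian nonparametrics, completely random vectors, compound random measures, hardness of approximation, Wasserstein distance.

## 1. Introduction

A Bayesian model for two partially exchangeable samples is specified by the law of a pair of random probability measures. The samples are exchangeable when the two measures coincide, so the distance from this case describes how far the model is from pooling the data. Many nonparametric priors are obtained by transforming a completely random vector (CRV) $\tilde{\boldsymbol\mu}=(\tilde\mu_1,\tilde\mu_2)$. For these, Catalano, Lijoi and Prünster [6] introduced

$$d_{\mathcal W}(\tilde{\boldsymbol\mu},\tilde{\boldsymbol\xi})=\sup_{A}\mathcal W\big(\tilde{\boldsymbol\mu}(A),\tilde{\boldsymbol\xi}(A)\big), \tag{1}$$

where $A$ ranges over the Borel sets and $\mathcal W$ is the 2-Wasserstein distance. The *distance from exchangeability* of a CRV with equal marginals is its distance from $\tilde{\boldsymbol\mu}^{\rm co}=(\tilde\mu_1,\tilde\mu_1)$.

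The law of $\tilde{\boldsymbol\mu}(A)$ is rarely explicit. Theorems 5 and 8 of [6] therefore bound (1) from above by functionals of the Lévy intensities, building on [14]. The bound was identified in [5] with a transport distance between Lévy measures and used to define an index of dependence. The same transport distance arises in optimal Markovian couplings of Lévy processes [13]. A lower bound for a related metric appears in [3], but it depends only on mean measures and so carries no information on dependence. See [4] for a survey. The simulations in [6] suggest that the upper bound is accurate, which leaves open how large its error can be and whether a better bound exists.

We answer both questions. A short argument shows that the bound on the distance from exchangeability is never too large by more than a factor $\sqrt2$. Our main result, Theorem 2, shows that it is NP-hard to tell whether the bound is essentially exact or is off by essentially this whole factor. Unless P = NP, no formula or numerical scheme that runs in polynomial time has a better worst-case guarantee.

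There are two separate obstacles, and each gives the full factor.

(i) For homogeneous intensities written in binary, it is hard to evaluate the distance on a single set.

(ii) For intensities written in unary, every single set can be handled efficiently. If they are nonhomogeneous, it is nevertheless hard to approximate the supremum in (1). This makes precise a difficulty anticipated at the end of Section 7 of [6].

The guarantee $\sqrt2$ depends on one of the two vectors being comonotonic. For general pairs in one Fréchet class, which is the setting of [6, Theorem 5], we show that every constant factor is NP-hard. This holds with gamma marginals, that is, for dependent Dirichlet processes.

It is also asserted at the end of Section 7 of [6] that, for homogeneous CRVs, the supremum is attained on the whole space. This is true of the upper bound, which is all that the results there need. We show that it is false for the distance, even for compound random measures [11] with independent gamma scores and a suitable directing measure. We also find the largest possible loss.

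Known hardness results in optimal transport include those for product measures [18] and barycenters [1], where the dimension grows with the input, and for distances between graphs [2]. Here the transport problem for the distance from exchangeability reduces to the real line, where the optimal coupling is explicit. The difficulty lies in passing from the Lévy measure to the law. Moving a small mass across an interval is cheap if the interval contains mass that can relay it in short steps, and expensive if the interval is empty. For a compound Poisson law, deciding which case occurs is a subset sum problem. Gaps in supports were used earlier in [16] to disprove monotonicity of $\mathcal W$ along normalized convolution powers. We know of no earlier inapproximability result for Wasserstein distances between infinitely divisible laws.

Section 2 fixes notation and Section 3 gives the two-sided bound. Section 4 treats the distance from exchangeability, Section 5 the gamma Fréchet class, and Section 6 compound random measures. The proofs are in Section 7.

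## 2. Preliminaries

Write $\mathbb R_+^2=[0,\infty)^2\setminus\{\mathbf 0\}$, $\mathbf 1=(1,1)$ and $\bar s=(s_1+s_2)/2$. A CRV on a Polish space $\mathbb X$, without fixed atoms or drift, has the form

$$\tilde{\boldsymbol\mu}(A)=\int_{\mathbb R_+^2\times A}\mathbf s\,\mathcal N(d\mathbf s,dx),$$

where $\mathcal N$ is a Poisson random measure whose mean $\nu$ is the Lévy intensity. Throughout, $\tilde\mu_1$ and $\tilde\mu_2$ have the same law and $\mathbb E\|\tilde{\boldsymbol\mu}(\mathbb X)\|^2<\infty$. The CRV is *homogeneous* if $\nu$ is the product of a Lévy measure and a nonatomic probability $P_0$. In all our constructions $\mathbb X=[0,1]$ and $P_0$ is Lebesgue measure.

We set

$$\Delta(A)=\mathcal W\big(\tilde{\boldsymbol\mu}(A),\tilde{\boldsymbol\mu}^{\rm co}(A)\big)^2,\qquad \Delta^*=\sup_A\Delta(A)=d_{\mathcal W}(\tilde{\boldsymbol\mu},\tilde{\boldsymbol\mu}^{\rm co})^2 .$$

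If $\rho(A)$ is the correlation of $\tilde\mu_1(A)$ and $\tilde\mu_2(A)$, then

$$V(A)=\frac12\int (s_1-s_2)^2\,\nu(d\mathbf s,A)=\big(1-\rho(A)\big)\operatorname{Var}\tilde\mu_1(A)$$

defines a finite measure on $\mathbb X$.

Let $Q_A(u)=\inf\{y\ge0:\nu(\{s_1>y\}\times A)\le u\}$, and define $\bar Q_A$ in the same way with $\bar s$ in place of $s_1$. The *Lévy bound* is

$$K(A)=V(A)+2\int_0^\infty\big(Q_A(u)-\bar Q_A(u)\big)^2du .$$

The identity

$$\|\mathbf s-y\mathbf 1\|^2=\tfrac12(s_1-s_2)^2+2(\bar s-y)^2 \tag{2}$$

shows that $K(A)$ is the quantity $K^+_{\nu,A}$ of [6, Theorem 8] under the assumptions made there. In general it is the squared extended Wasserstein distance of [5]. For homogeneous CRVs, both $V(A)$ and $K(A)$ are proportional to $P_0(A)$.

An algorithm *approximates a distance $d$ within a factor $C$* if it returns a rational number $u$ with $d^2\le u\le C^2d^2$. Lower bounds and two-sided estimates can be put in this form by rescaling.

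## 3. A two-sided bound

The following elementary estimate sets the benchmark for the rest of the paper.

**Proposition 1.** *For every Borel set $A$,*

$$V(A)\le\Delta(A)\le K(A)\le 2V(A).$$

*In particular, $V(\mathbb X)\le\Delta(\mathbb X)\le\Delta^*\le2V(\mathbb X)$.*

Thus $2V(\mathbb X)$ approximates the distance from exchangeability within a factor $\sqrt2$. In the homogeneous case so does $K(\mathbb X)$.

For particular models the lower bound can be much closer. The gamma compound random measure of [6, Section 7.1] has $V(\mathbb X)=\alpha/(\phi+1)$. For $\phi=30$ this is about $0.0323\,\alpha$, while the upper bound tabulated there is about $0.0324\,\alpha$.

**Remark 1.** Two real random variables are at distance at least the difference of their standard deviations [10]. Inserting this in (6) below gives

$$\Delta(A)\ge \frac{2V(A)}{1+\sqrt{(1+\rho(A))/2}} .$$

Hence $K/\Delta$ can approach 2 only when the correlation approaches 1. Our extremal examples are therefore close to exchangeability, and our hardness results concern relative error.

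## 4. Limits to bounds on exchangeability

To discuss computation we need intensities with a finite description.

**Definition 1.** A CRV is *elementary* if its intensity is symmetric in $(s_1,s_2)$ and has the form

$$\nu=\sum_{i=1}^n w_i\,\delta_{\mathbf s^i}\otimes P_0(\,\cdot\mid E_i),$$

with rational $w_i>0$, rational $\mathbf s^i\in\mathbb R_+^2$, and intervals $E_i\subset[0,1]$ with rational endpoints. Its *size* is the length of this description in binary. Its *height* is the least integer $H\ge n$ such that all the data can be written over a common denominator at most $H$, with numerators at most $H$.

Time polynomial in the height amounts to polynomial time for data written in unary. The numbers $V(\mathbb X)$ and $K(\mathbb X)$ are rational and can be computed in time polynomial in the size, the latter by sorting the jumps.

**Theorem 2.** *Fix $\epsilon\in(0,1/2)$ and assume* P ≠ NP. *Consider elementary CRVs with $V(\mathbb X)>0$ and $K(A)=2V(A)$ for every $A$. No algorithm distinguishes the cases*

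$$\Delta^*\le(1+\epsilon)V(\mathbb X)\qquad\text{and}\qquad\Delta^*\ge(2-\epsilon)V(\mathbb X)$$

*(i) in time polynomial in the size, even if the CRV is homogeneous;*

*(ii) in time polynomial in the height, if nonhomogeneous CRVs are allowed.*

*In particular, in neither setting can the distance from exchangeability be approximated within a constant factor smaller than $\sqrt2$.*

The next result shows that (i) and (ii) cannot be combined, and that the hardness in (ii) comes from the supremum alone.

**Proposition 3.** *Let $\tilde{\boldsymbol\mu}$ be elementary of height $H$, and let $A$ be a finite union of rational intervals. Then $\Delta(A)$ can be computed with error at most $\epsilon V(\mathbb X)$ in time polynomial in $H$, $1/\epsilon$ and the description of $A$. If $\tilde{\boldsymbol\mu}$ is homogeneous, then $\Delta^*$ can be computed with the same error in time polynomial in $H$ and $1/\epsilon$.*

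The choice $A=\mathbb X$ always achieves $\Delta(A)\ge\Delta^*/2$. By Theorem 2(ii) and Proposition 3, unless P = NP, no polynomial-time search for such a union of intervals guarantees a larger constant than $1/2$.

**Remark 2.** Elementary CRVs have finitely many jumps, whereas [6] assumes infinite activity. This does not affect the inapproximability. Given a rational $\zeta>0$, add to each jump an independent uniform vector on $[0,\zeta]^2$. Then add $\zeta$ times an independent $\mathrm{CoGamma}(1,1,P_0)$ vector, as defined in [6, Section 7.1]. The result is infinitely active, has absolutely continuous Lévy measures, and is homogeneous if the original was.

Our instances have total intensity at most 1 and $V(\mathbb X)\le 1$. By (5) below, each $\sqrt{\Delta(A)}$ changes by at most $4\zeta$. Taking $\zeta$ to be a small constant multiple of $V(\mathbb X)$ preserves the gap.

## 5. Limits to bounds on Fréchet classes

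The marginals in Theorem 2 vary with the instance. We now fix them to be gamma completely random measures, with intensity $s^{-1}e^{-s}ds\,P_0(dx)$, and compare two dependence structures. Let $U_1,U_2,\dots$ be independent and uniform on $[0,1]$.

**Definition 2.** A *finitely specified gamma CRV* is given by finitely many triples $(w_i,\mathbf s^i,\ell_i)$. The rates $w_i>0$ and the locations $\mathbf s^i\in\mathbb R^2_+$ are rational and written in binary. The orders $\ell_i\ge1$ are integers written in unary. We require that

$$\chi=\sum_i w_i\,\mathcal L\big(\mathbf s^i+(U_1+\dots+U_{\ell_i})\mathbf 1\big)$$

is symmetric, with marginal density $g(s)\le s^{-1}e^{-s}$. The CRV is homogeneous, and its Lévy measure is $\chi$ plus the image of $(s^{-1}e^{-s}-g(s))\,ds$ under $s\mapsto s\mathbf 1$.

These CRVs are infinitely active and have exactly gamma marginals. Their normalizations are pairs of Dirichlet processes with base measure $P_0$.

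**Theorem 4.** *Unless* P = NP, *there is no constant $C$ for which a polynomial-time algorithm approximates $d_{\mathcal W}(\tilde{\boldsymbol\mu}^1,\tilde{\boldsymbol\mu}^2)$ within a factor $C$ for all pairs of finitely specified gamma CRVs.*

## 6. The supremum for compound random measures

A compound random measure [11] is a CRV $\sum_j\mathbf M_jJ_j\delta_{x_j}$. Here $(J_j,x_j)$ are the points of a Poisson process with intensity $\nu^*\otimes P_0$, and the scores $\mathbf M_j$ are drawn independently from a bivariate density $h$. Such a CRV is homogeneous. The measure $\nu^*$ is called the directing measure. The results of this section use no complexity assumption.

**Theorem 5.** *Fix $t\in(0,1)$ and $\kappa\in(-1,1)$, and put $q=\sqrt{(1+\kappa)/2}$. For all large $\phi$, let $h_\phi$ be a symmetric density on $(0,\infty)^2$ whose coordinates have mean $1$, variance $1/\phi$, correlation $\kappa$ and fourth central moment $O(\phi^{-2})$. Then there are $\phi_n\to\infty$ and infinite directing measures $\nu_n^*$ such that the compound random measures with scores $h_{\phi_n}$ satisfy*

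$$\frac{\Delta(\mathbb X)}{V(\mathbb X)}\to1,\qquad \frac{\Delta(A)}{V(A)}\to\frac2{1+q}\quad\text{whenever }P_0(A)=t .$$

*In particular, $\Delta(A)/\Delta(\mathbb X)\to2t/(1+q)$.*

Independent gamma scores with shape and rate $\phi$ satisfy the assumptions with $\kappa=0$. The last limit is then $(4-2\sqrt2)\,t$, which exceeds 1 for $t\ge0.86$. Negatively correlated scores give the largest possible effect.

**Corollary 6.** *Over homogeneous CRVs with $V(\mathbb X)>0$,*

$$\sup\frac{\Delta^*}{\Delta(\mathbb X)}=\sup\frac{K(\mathbb X)}{\Delta^*}=2 .$$

The directing measures in Theorem 5 do not give gamma marginals. We do not know whether $\Delta^*=\Delta(\mathbb X)$ for all homogeneous CRVs with gamma marginals, or whether the factor $\sqrt2$ can be improved efficiently within that class.

## 7. Proofs

### 7.1. Background results

Write $\|\cdot\|_2$ for the $L^2$ norm. If $f$ is real-valued and 1-Lipschitz, the triangle inequality in $L^2$ gives

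$$\mathcal W(X,Y)\ge\|f(X)\|_2-\|f(Y)\|_2 . \tag{3}$$

Since $\tilde{\boldsymbol\mu}$ and $\tilde{\boldsymbol\mu}^{\rm co}$ have equal means, adding independent optimal couplings gives, as in [17],

$$\Delta(A\cup B)\le\Delta(A)+\Delta(B)\qquad\text{for disjoint }A,B. \tag{4}$$

Suppose that $\mathbf X$ and $\mathbf X'=\mathbf X+\mathbf Y$ each have equal marginals, and that both coordinates of $\mathbf Y$ have variance at most $v$. No independence is assumed. Then

$$\big|\mathcal W(\mathbf X',X_1'\mathbf 1)-\mathcal W(\mathbf X,X_1\mathbf 1)\big|\le2\sqrt{2v}. \tag{5}$$

Indeed, $\mathbb E\mathbf Y$ is a multiple of $\mathbf 1$. Subtract it from both $\mathbf X'$ and $X'_1\mathbf 1$, and apply the triangle inequality.

**Lemma 7.** *Let $x_0,\dots,x_m$ be distinct, equally spaced points, in order, on a segment in $\mathbb R^d$. Suppose a coupling gives mass at least $w$ to $(x_0,x_m)$ and to each $(x_j,x_j)$ with $0<j<m$. Remove mass $w$ from each of these pairs and add mass $w$ to each $(x_j,x_{j+1})$, $0\le j<m$. The result is a coupling of the same laws, and its quadratic cost is smaller by $w(1-1/m)\|x_m-x_0\|^2$.*

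*Proof.* The removed and the added measures both have marginals $w\sum_{j<m}\delta_{x_j}$ and $w\sum_{j>0}\delta_{x_j}$. Their costs are $w\|x_m-x_0\|^2$ and $w\|x_m-x_0\|^2/m$. ∎

We use two known hardness results. A set of vertices in a hypergraph is *independent* if it contains no edge.

**Theorem 8.** *(a) (Exact cover by 3-sets [9].) Given triples $S_1,\dots,S_n\subset\{0,\dots,3r-1\}$, it is NP-hard to decide whether $r$ of them partition this set.*

*(b) (Dinur, Guruswami, Khot and Regev [7].) For every $\gamma\in(0,1/2)$ there is $r\ge3$ such that the following is NP-hard. Given a hypergraph whose edges have at most $r$ vertices, distinguish the case where some independent set contains a fraction at least $1-\gamma$ of the vertices from the case where none contains a fraction greater than $\gamma$.*

Part (b) is the gap proved in Lemmas 4.2 and 4.3 of the arXiv version of [7], for large edge size. The vertex weights used there are removed by duplicating vertices, as noted in its introduction.

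### 7.2. Proof of Proposition 1

Let $\mathbf X=\tilde{\boldsymbol\mu}(A)$. The coordinates have equal means, so $\frac12\mathbb E(X_1-X_2)^2=V(A)$. Every coupling of $\bar X$ with a copy of $X_1$ extends to a coupling of $\mathbf X$ with that copy. Hence (2) gives

$$\Delta(A)=V(A)+2\,\mathcal W(\bar X,X_1)^2 . \tag{6}$$

This is a form of [6, Theorem 2], and it proves the first inequality.

Let $(\Gamma_j)$ be a unit rate Poisson process on $(0,\infty)$. The series $\sum_j\bar Q_A(\Gamma_j)$ and $\sum_jQ_A(\Gamma_j)$ have the laws of $\bar X$ and $X_1$ [8]. Their difference has mean zero and variance $\int(Q_A-\bar Q_A)^2$. This recovers the bound $\Delta(A)\le K(A)$ of [6].

Finally, $Q_A$ and $\bar Q_A$ are the decreasing rearrangements of $s_1$ and $\bar s$ under $\nu(\cdot,A)$. The Hardy–Littlewood inequality gives

$$\int_0^\infty(Q_A-\bar Q_A)^2du\le\int(s_1-\bar s)^2\nu(d\mathbf s,A)=\tfrac12V(A),$$

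so $K(A)\le2V(A)$. ∎

### 7.3. Proof of Theorem 2

Both parts use the same construction. A *system* consists of an integer $r\ge2$, intervals $E_1,\dots,E_n$, and positive integers $a_1,\dots,a_n,b$ with

$$\max_ia_i<b<(r+1)\min_ia_i .$$

A *solution* is a list of indices, with repetitions allowed, whose $a_i$ add up to $b$. A solution has length at most $r$.

Fix an integer $m\ge2$ and put

$$D=2r+2,\qquad c=Db,\qquad \beta=\frac1{2nm^2},\qquad\lambda=\frac12\Big(\frac\beta4\Big)^r .$$

Consider the elementary CRV with intensity

$$\nu=\beta\sum_{i=1}^n\sum_{|j|<m}\delta_{(Da_i+j/m)\mathbf 1}\otimes P_0(\,\cdot\mid E_i)+\frac\lambda2\big(\delta_{(c+1,c-1)}+\delta_{(c-1,c+1)}\big)\otimes P_0 . \tag{7}$$

We call jumps from the first term *background jumps* and jumps from the second *probes*. The total mass of $\nu$ is $\Lambda\le2nm\beta=1/m$, so $e^{-\Lambda}\ge1-1/m\ge1/2$.

For a Borel set $A$ put $\tau=\lambda P_0(A)$. Then $V(A)=2\tau$. All background jumps have coordinates smaller than $c-1$. Hence $|Q_A-\bar Q_A|$ equals 1 on $(0,\tau)$ and 0 beyond $\tau$, which gives $K(A)=2V(A)$.

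**Lemma 9.** *(a) If every solution contains an index $i$ with $P_0(A\cap E_i)=0$, then $\Delta(A)\ge(2-1/m)V(A)$.*

*(b) If some solution consists of distinct indices $i$, all with $P_0(A\mid E_i)\ge1/4$, then $\Delta(A)\le(1+2/m)V(A)$.*

*Proof.* Let $\mathbf X=\tilde{\boldsymbol\mu}(A)$.

(a) We claim that $|X_1-c|\ge1$ almost surely. There are three cases.

- A probe occurs. If it is the only jump, then $X_1=c\pm1$. Any further jump adds at least 2, which gives $X_1\ge c+1$.
- There is no probe and there are more than $r$ background jumps. Any $r+1$ of them add up to at least $D(b+1)-(r+1)\ge c+1$.
- There is no probe and there are at most $r$ background jumps. Let $\Sigma$ be the sum of their $a_i$. Then $|X_1-D\Sigma|\le r$, so $|X_1-c|<1$ forces $\Sigma=b$. By hypothesis this has probability zero.

On the other hand, $\bar X=c$ when the only jump is a probe, which has probability at least $\tau e^{-\Lambda}$. Thus $\mathcal W(\bar X,X_1)^2\ge\tau(1-1/m)$, and (6) gives the result.

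(b) Start from the joint law of $(\bar X,X_1)$. This is a coupling of cost $\mathbb E(\bar X-X_1)^2=\tau$. It gives mass at least $w=\tau e^{-\Lambda}/2$ to each of $(c,c+1)$ and $(c,c-1)$.

Fix $j$ with $|j|<m$. Consider the event that exactly one background jump occurs for each index of the solution, the first with offset $j/m$ and the others with offset 0, and that no other jump occurs. On this event $\bar X=X_1=c+j/m$. Its probability is at least $e^{-\Lambda}(\beta/4)^r\ge\lambda\ge w$.

We can therefore apply Lemma 7 from $c$ to $c+1$ and from $c$ to $c-1$. This yields

$$\mathcal W(\bar X,X_1)^2\le\tau-2w(1-1/m)\le\tau-\tau(1-1/m)^2\le2\tau/m,$$

and (6) gives the result. ∎

If $P_0(A)<1/2$, then $\Delta(A)\le2V(A)\le V(\mathbb X)$. Consequently,

$$\Delta^*\le(1+2/m)V(\mathbb X)\quad\text{if Lemma 9(b) applies to every }A\text{ with }P_0(A)\ge1/2. \tag{8}$$

*Part (i).* Take an instance of exact cover with $r\ge2$. Put $B=r+1$, $E_i=\mathbb X$ and

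$$a_i=B^{3r}+\sum_{l\in S_i}B^l,\qquad b=rB^{3r}+\sum_{l=0}^{3r-1}B^l . \tag{9}$$

Adding at most $r$ of the $a_i$ produces no carries in base $B$. Hence

$$(r-1)\max_i a_i<b<(r+1)\min_i a_i, \tag{10}$$

and the solutions of this system are exactly the exact covers.

If a cover exists, (8) applies. If none exists, Lemma 9(a) gives $\Delta^*\ge\Delta(\mathbb X)\ge(2-1/m)V(\mathbb X)$. For fixed $m\ge2/\epsilon$, the intensity (7) is homogeneous and can be written down in polynomial time. Theorem 8(a) now proves (i).

*Part (ii).* Fix $\gamma=\epsilon/4$ and $m\ge2/\epsilon$, and let $r$ be as in Theorem 8(b). Take a hypergraph with $N\ge1$ edges. Write edge number $e$ as a list $(v_{e,0},\dots,v_{e,r-1})$, repeating vertices if necessary. Divide $[0,1]$ into equal intervals, one for each vertex.

The indices of our system are the pairs $(e,l)$ with $1\le e\le N$ and $0\le l<r$. Let $E_{e,l}$ be the interval of $v_{e,l}$. With $B=rN+1$ and $l^+=l+1 \bmod r$, put

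$$a_{e,l}=B^{2r}+B^{r+l}+eB^l+(N-e)B^{l^+},\qquad b=rB^{2r}+\sum_{l=0}^{r-1}\big(B^{r+l}+NB^l\big).$$

This is a system because $B^{2r}<a_{e,l}<2B^{2r}$ and $rB^{2r}<b<(r+1)B^{2r}$.

Again, a sum of at most $r$ terms has no carries. In a solution, the digit in position $r+l$ forces exactly one index of the form $(e_l,l)$, for each $l$. The digit in position $l^+$ then gives $e_{l^+}+N-e_l=N$, so all the $e_l$ are equal. The solutions are therefore exactly the lists $(e,0),\dots,(e,r-1)$, up to order.

Suppose that some independent set contains a fraction at least $1-\gamma$ of the vertices. Lemma 9(a) applies to the union of their intervals, so

$$\Delta^*\ge(2-1/m)(1-\gamma)V(\mathbb X)\ge(2-\epsilon)V(\mathbb X).$$

Suppose instead that no independent set contains a fraction greater than $\gamma$, and let $P_0(A)\ge1/2$. Let $p$ be the fraction of vertices whose interval $E$ satisfies $P_0(A\mid E)\ge1/4$. Then $1/2\le p+(1-p)/4$, so $p\ge1/3>\gamma$. These vertices contain an edge, so Lemma 9(b) applies to $A$. By (8), $\Delta^*\le(1+\epsilon)V(\mathbb X)$.

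Since $r$ and $m$ are constants, the integers $n=rN$, $c$, $1/\beta$ and $1/\lambda$ are bounded by polynomials in $N$. The height of (7) is thus polynomial in the size of the hypergraph, and Theorem 8(b) proves (ii).

An approximation within a factor $C<\sqrt2$ would distinguish the two cases as soon as $C^2(1+\epsilon)<2-\epsilon$. This proves the last assertion. ∎

### 7.4. Proof of Proposition 3

If $V(\mathbb X)=0$, then $\Delta$ vanishes. Otherwise $V(\mathbb X)\ge H^{-3}/2$, so it suffices to achieve absolute error $\epsilon$. By (6), we need to compute $\mathcal W(\bar X,X_1)$.

Both variables are compound Poisson on a lattice of mesh at least $1/(2H)$. Their total rates are at most $H^2$ and their jumps are at most $H$. Hence their third moments are bounded by a polynomial in $H$. Replacing a nonnegative $Y$ by $\min(Y,T)$ changes it by at most $(\mathbb EY^3/T)^{1/2}$ in $L^2$. We may therefore truncate at an integer $T$ that is polynomial in $H$ and $1/\epsilon$.

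Let $\lambda_i$ be the rate of jumps of $i\ge1$ lattice steps. The probabilities $p_j$ of the lattice points satisfy the recursion [15]

$$p_0=e^{-\sum_i\lambda_i},\qquad jp_j=\sum_{i\le j}i\lambda_ip_{j-i}.$$

There are at most $2HT$ points below $T$, and their ratios $p_j/p_0$ are rationals with polynomially many digits. The two truncated laws can thus be computed to the required precision, and their distance is obtained by matching quantiles.

In the homogeneous case, $\Delta(A)=F(P_0(A))$ for a function $F$. By (4) and Proposition 1, $F(t+u)\le F(t)+2uV(\mathbb X)$. The maximum of $F$ over a grid of mesh at most $\epsilon/4$ that contains 0 is therefore within $\epsilon V(\mathbb X)/2$ of $\Delta^*$. ∎

### 7.5. Proof of Theorem 4

Take the numbers (9), with $D=2r+2$ and $c=Db$. Fix an integer $m\ge40$, and now put

$$\beta=(8nm^2)^{-(r+2)},\qquad\lambda=\tfrac12(\beta/m)^r .$$

We define two CRVs through the following points, each accompanied by its mirror image in the diagonal.

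- Both CRVs have the background points $(Da_i+j/m,\,z)$, for $1\le i\le n$, $|j|<m$ and $z\in\{0,1\}$. Each has rate $\beta$ and order 1.
- The first CRV has the probes $(c-1,0)$ and $(c+1,1)$. The second has the probes $(c+1,0)$ and $(c-1,1)$. Each probe has rate $\lambda$ and order $r$.

The locations in Definition 2 are these points divided by $c+1$.

In either CRV the total rate is $\Lambda=4n(2m-1)\beta+4\lambda\le8nm\beta$. The choice of $\beta$ gives

$$\Lambda\le\frac{8^{-(r+1)}}m,\qquad\Lambda^{r+1}\le2(8nm)^{r+1}m^r\beta\lambda\le\frac\lambda m .$$

The first coordinates of the four probes are $c-1,c+1,0,1$ in both CRVs, so the marginal density $g$ is the same for both. It is supported in $[0,r+1]$ and bounded by $\Lambda\le e^{-r-1}/(r+1)$. Both specifications are therefore admissible, and they can be written down in polynomial time.

For $P_0(A)=t$ and $k=1,2$, we have

$$\tilde{\boldsymbol\mu}^k(A)\overset{\rm d}=\frac{\mathbf S^k}{c+1}+\big(U_1+\dots+U_{L^k}+Y\big)\mathbf 1 . \tag{11}$$

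Here $\mathbf S^k$ is the sum of the listed points that occur in $A$, and $L^k$ is the sum of their orders. The variable $Y$ comes from the remaining diagonal part of the Lévy measure, and its law does not depend on $k$. The pair $(\mathbf S^k,L^k)$, the $U_i$ and $Y$ are independent.

*Suppose an exact cover exists.* By (11), any coupling of $(\mathbf S^1,L^1)$ and $(\mathbf S^2,L^2)$ with $L^1=L^2$ gives

$$(c+1)^2\,\mathcal W\big(\tilde{\boldsymbol\mu}^1(A),\tilde{\boldsymbol\mu}^2(A)\big)^2\le\mathbb E\|\mathbf S^1-\mathbf S^2\|^2 .$$

Use the same background jumps for both vectors. Match the probe $(c-1,0)$ with $(c+1,0)$, the probe $(c+1,1)$ with $(c-1,1)$, and likewise for the mirror images. The four displacements have length 2 and sum to zero, so the cost is $16\lambda t$. For $t<1/m$ this is at most $16\lambda/m$.

Let $t\ge1/m$, $|j|<m$ and $z\in\{0,1\}$. Taking one background jump for each triple of the cover shows that the event

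$$\mathbf S^1=\mathbf S^2=(c+j/m,z),\qquad L^1=L^2=r$$

has probability at least $e^{-\Lambda}(\beta/m)^r\ge\lambda$. The same holds for the mirror images. Each matched pair of probes occurs alone with probability $w=\lambda te^{-\Lambda t}\le\lambda$, and then also $L^1=L^2=r$.

Apply Lemma 7 in $\mathbb R^3$, with $2m$ steps, to each of the four pairs. The equality $L^1=L^2$ is preserved, and the cost becomes

$$16\lambda t-16w\Big(1-\frac1{2m}\Big)\le16\lambda\Big(\Lambda+\frac1{2m}\Big)\le\frac{24\lambda}m .$$

Hence $(c+1)^2d_{\mathcal W}(\tilde{\boldsymbol\mu}^1,\tilde{\boldsymbol\mu}^2)^2\le24\lambda/m$.

*Suppose no exact cover exists.* Take $A=\mathbb X$ and let $T^k=S^k_1-S^k_2$. We bound the probability that $T^1\in(c,c+2)$.

A single probe gives $T^1\in\{\pm(c-1),\pm c\}$, which is outside this interval. If there is no probe and there are at most $r$ background jumps, then $|T^1-D\Sigma|\le2r$, where $\Sigma$ is a signed sum of at most $r$ of the $a_i$. In that case $T^1\in(c,c+2)$ forces $\Sigma=b$. By (10), the sum would have $r$ positive terms and would give an exact cover.

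So $T^1\in(c,c+2)$ requires either more than $r$ jumps, or a probe together with another jump. Therefore

$$\mathbb P\big(T^1\in(c,c+2)\big)\le\Lambda^{r+1}+4\lambda\Lambda\le\frac{5\lambda}m\le\frac\lambda8,\qquad\text{while}\qquad\mathbb P(T^2=c+1)\ge\frac\lambda2 .$$

Inequality (3) with $f(x)=(1-|x-c-1|)_+$ gives $\mathcal W(T^1,T^2)\ge\sqrt{\lambda/8}$. The map $\mathbf x\mapsto x_1-x_2$ is $\sqrt2$-Lipschitz, so (11) yields $(c+1)^2d_{\mathcal W}(\tilde{\boldsymbol\mu}^1,\tilde{\boldsymbol\mu}^2)^2\ge\lambda/16$.

The two bounds differ by the factor $m/384$. For $m>384C^2$, an approximation within a factor $C$ would decide exact cover. ∎

### 7.6. Proof of Theorem 5

Random subset sums are well separated when their entropy is low and almost uniform when it is high. We borrow this idea, and the second moment argument in Step 3, from subset sum hashing [12].

Let $\mathrm{Ent}(u)$ be the entropy of the Poisson law with mean $u$. Adding an independent nondegenerate Poisson variable strictly increases entropy, so we can choose

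$$\mathrm{Ent}(t)<\theta_-<\theta<\theta_+<\mathrm{Ent}(1).$$

Put $\eta=e^{-n\theta}$ and $\phi_n=\eta^{-2}$.

We first take $\nu_n^*=\sum_{i=1}^n\delta_{a_i}$, where the $a_i$ are drawn independently from the symmetric triangular density on $[1,2]$. Write $\mathbb E_a$ for expectation over this draw. For every nonzero $v\in\mathbb Z^n$, the density of $\langle a,v\rangle$ is bounded by 2 and is 4-Lipschitz. Indeed, these bounds hold for the triangular density and are preserved by integer dilation and by convolution.

Fix $a$, and let $P_0(A)=u\in\{t,1\}$. The directing jumps in $A$ add up to $Z=\langle a,\mathbf N\rangle$, where $\mathbf N$ has independent Poisson coordinates of mean $u$. Let $p_u$ be the probability mass function of $\mathbf N$. Let $G$ be an independent standard normal variable, and put $\sigma_u^2=un\eta^2\,\mathbb E_a a_1^2$.

*Step 1: Gaussian approximation.* Consider any sequence of vectors $a$ with $n^{-1}\sum a_i^2\to\mathbb E_aa_1^2$. Then

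$$V(A)=(1-\kappa)u\eta^2\sum_i a_i^2\sim2(1-q^2)\sigma_u^2. \tag{12}$$

We claim that $\mathbf X=\tilde{\boldsymbol\mu}(A)$ satisfies

$$\mathcal W(X_1,Z+\sigma_uG)=o(\sigma_u),\qquad\mathcal W(\bar X,Z+q\sigma_uG)=o(\sigma_u). \tag{13}$$

Given $\mathbf N$, we have $X_1=Z+\eta\sum_{j\le L}J_j\xi_j$, where $L=\sum_i N_i$ and $J_j\in[1,2]$. The $\xi_j$ are independent and centered, with unit variance and bounded fourth moment. Let $R=\sum_j J_j^2$.

Weak convergence together with convergence of second moments implies convergence in $\mathcal W$. Lyapunov's theorem for triangular arrays therefore gives a bounded function $\omega$, vanishing at infinity and independent of $n$ and $a$, such that conditionally on $\mathbf N$,

$$\mathcal W\Big(\sum_j J_j\xi_j,\sqrt R\,G\Big)\le\omega(L)\sqrt R .$$

Now $\mathbb E[\omega(L)^2R]\le4\,\mathbb E[\omega(L)^2L]=o(n)$. Also $\mathbb E(\sqrt R-\sqrt{\mathbb ER})^2\le\operatorname{Var}(R)/\mathbb ER\le4$ and $\eta^2\mathbb ER\sim\sigma_u^2$. This proves the first part of (13). The second follows in the same way, since the average of the two scores has variance $q^2\eta^2$.

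It remains to study $W_u=\mathcal W(Z+\sigma_uG,\,Z+q\sigma_uG)$.

*Step 2: separation at $u=t$.* Let $\mathcal T_-=\{v:p_t(v)\ge e^{-n\theta_-}\}$. This set has at most $e^{n\theta_-}$ elements, and $\mathbb P(\mathbf N\in\mathcal T_-)\to1$ by the law of large numbers.

Call $v$ *isolated* if $v\in\mathcal T_-$ and $|\langle a,v-v'\rangle|>n\eta$ for every other $v'\in\mathcal T_-$. By a union bound,

$$\mathbb E_a\,\mathbb P(\mathbf N\text{ is not isolated})\le\mathbb P(\mathbf N\notin\mathcal T_-)+4n\eta e^{n\theta_-}\to0 . \tag{14}$$

Take a sequence of vectors $a$ along which $\mathbb P(\mathbf N\text{ is not isolated})\to0$. For fixed $y>0$, let $f(x)$ be the minimum of $y\sigma_t$ and the distance from $x$ to $\{\langle a,v\rangle:v\in\mathcal T_-\}$. Since $n\eta/\sigma_t\to\infty$, for $z\in\{q,1\}$ we have

$$f(Z+z\sigma_tG)/\sigma_t\to\min(y,z|G|)$$

in probability. By boundedness the convergence also holds in $L^2$. Applying (3) and then letting $y\to\infty$ gives $\liminf W_t/\sigma_t\ge1-q$. Using the same $Z$ and $G$ on both sides gives $W_t\le(1-q)\sigma_t$. Hence $W_t/\sigma_t\to1-q$.

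*Step 3: smoothing at $u=1$.* Write $\sigma=\sigma_1$, and let

$$\mathcal T_+=\Big\{v:p_1(v)\le e^{-n\theta_+},\ \sum_i v_i\le2n\Big\}.$$

Again $\mathbb P(\mathbf N\in\mathcal T_+)\to1$.

Put $\psi(x)=\Phi(x)-\Phi(x/q)$, where $\Phi$ is the standard normal distribution function. The function $\psi$ is odd and decays rapidly. The difference between the distribution functions of $Z+\sigma G$ and $Z+q\sigma G$ is

$$\sum_vp_1(v)\,\psi\Big(\frac{x-\langle a,v\rangle}\sigma\Big).$$

Let $I$ be its $L^1$ norm, which is the 1-Wasserstein distance between the two laws. The terms with $v\notin\mathcal T_+$ contribute at most $\sigma\|\psi\|_1\mathbb P(\mathbf N\notin\mathcal T_+)=o(\sigma)$.

Let $\Psi$ be the sum over $v\in\mathcal T_+$. The corresponding centers $\langle a,v\rangle$ lie in $[0,4n]$. Hence the integral of $|\Psi|$ outside $[-1,4n+1]$ is at most $\sigma\int_{|x|>1/\sigma}|\psi|=o(\sigma)$.

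With $C(y)=\int\psi(x)\psi(x+y)\,dx$, we have

$$\int\Psi^2=\sigma\sum_{v,v'\in\mathcal T_+}p_1(v)p_1(v')\,C\Big(\frac{\langle a,v-v'\rangle}\sigma\Big).$$

The terms with $v=v'$ contribute at most $\sigma C(0)e^{-n\theta_+}$. For $v\ne v'$, let $g$ be the density of $\langle a,v-v'\rangle$. Since $\int C=(\int\psi)^2=0$,

$$\Big|\mathbb E_a\,C\Big(\frac{\langle a,v-v'\rangle}\sigma\Big)\Big|=\sigma\Big|\int C(y)\big(g(\sigma y)-g(0)\big)dy\Big|\le4\sigma^2\int|yC(y)|\,dy .$$

Thus $\mathbb E_a\int\Psi^2=O(\sigma e^{-n\theta_+}+\sigma^3)$. Recall that $\sigma$ is of order $\sqrt n\,e^{-n\theta}$ and that $\theta<\theta_+$. The Cauchy–Schwarz inequality on $[-1,4n+1]$ gives

$$\frac{\mathbb E_aI}\sigma\le o(1)+O\Big(\sqrt{n\,(e^{-n\theta_+}/\sigma+\sigma)}\Big)\to0 . \tag{15}$$

On the line, the quantile coupling is optimal for all orders at least one. The distance of order 4 between the two laws is at most $3^{1/4}\sigma$. Hölder's inequality then gives $W_1^2\le I^{2/3}(3\sigma^4)^{1/3}$. So $W_1=o(\sigma)$ whenever $I=o(\sigma)$.

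*Step 4: conclusion.* By the law of large numbers, (14) and (15), the sum

$$\Big|n^{-1}\sum_i a_i^2-\mathbb E_aa_1^2\Big|+\mathbb P(\mathbf N\text{ is not isolated})+\frac I{\sigma_1}$$

has expectation tending to zero, where the middle term refers to $u=t$. For each $n$, fix a vector $a$ at which the sum does not exceed its expectation. Steps 1–3 all apply along this sequence.

By (6), (12) and (13), the ratio $\Delta/V$ tends to 1 for $u=1$. For $u=t$ it tends to

$$1+\frac{(1-q)^2}{1-q^2}=\frac2{1+q}.$$

Finally, add $\epsilon_ns^{-1}e^{-s}ds$ to $\nu_n^*$, which makes it infinite. This changes $V$ by $O(\epsilon_n)$ and, by (5), changes $\sqrt\Delta$ by $O(\sqrt{\epsilon_n})$. The choice $\epsilon_n=\eta^2=o(\sigma_u^2)$ preserves both limits. ∎

### 7.7. Proof of Corollary 6

Both ratios are at most 2 by Proposition 1.

For the first ratio, apply Theorem 5 to the scores $\mathbf 1+\boldsymbol\xi/\sqrt\phi$. Here $\boldsymbol\xi$ is uniform on a centered ellipse chosen to give unit variances and correlation $\kappa$. Then let $t\to1$ and $\kappa\to-1$.

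For the second ratio, take (7) with the numbers (9) of any instance that has an exact cover. Then $K(\mathbb X)=2V(\mathbb X)$, while $\Delta^*\le(1+2/m)V(\mathbb X)$ by (8). Let $m\to\infty$. ∎

## References

[1] Altschuler, J. M. and Boix-Adserà, E. (2022). Wasserstein barycenters are NP-hard to compute. *SIAM J. Math. Data Sci.* **4** 179–203.

[2] Breitung, J., Gervens, T. and Grohe, M. (2026). Graph similarity meets optimal transport. arXiv:2611.05048.

[3] Catalano, M. and Lavenant, H. (2023). Merging rate of opinions via optimal transport on random measures. arXiv:2305.06116.

[4] Catalano, M. and Lavenant, H. (2025). Measures of dependence based on Wasserstein distances. arXiv:2510.06034.

[5] Catalano, M., Lavenant, H., Lijoi, A. and Prünster, I. (2024). A Wasserstein index of dependence for random measures. *J. Amer. Statist. Assoc.* **119** 2396–2406.

[6] Catalano, M., Lijoi, A. and Prünster, I. (2021). Measuring dependence in the Wasserstein distance for Bayesian nonparametric models. *Ann. Statist.* **49** 2916–2947.

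[7] Dinur, I., Guruswami, V., Khot, S. and Regev, O. (2005). A new multilayered PCP and the hardness of hypergraph vertex cover. *SIAM J. Comput.* **34** 1129–1146. arXiv:cs/0304026.

[8] Ferguson, T. S. and Klass, M. J. (1972). A representation of independent increment processes without Gaussian components. *Ann. Math. Statist.* **43** 1634–1643.

[9] Garey, M. R. and Johnson, D. S. (1979). *Computers and Intractability*. Freeman, San Francisco.

[10] Gelbrich, M. (1990). On a formula for the $L^2$ Wasserstein metric between measures on Euclidean and Hilbert spaces. *Math. Nachr.* **147** 185–203.

[11] Griffin, J. E. and Leisen, F. (2017). Compound random measures and their use in Bayesian non-parametrics. *J. R. Stat. Soc. Ser. B* **79** 525–545.

[12] Impagliazzo, R. and Naor, M. (1996). Efficient cryptographic schemes provably as secure as subset sum. *J. Cryptology* **9** 199–216.

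[13] Kang, W. Y. and Lim, T. S. (2025). On optimal Markovian couplings of Lévy processes. arXiv:2509.23086.

[14] Mariucci, E. and Reiß, M. (2018). Wasserstein and total variation distance between marginals of Lévy processes. *Electron. J. Stat.* **12** 2482–2514.

[15] Panjer, H. H. (1981). Recursive evaluation of a family of compound distributions. *ASTIN Bull.* **12** 22–26.

[16] Schachermayer, W., Schmock, U. and Teichmann, J. (2009). Non-monotone convergence in the quadratic Wasserstein distance. In *Séminaire de Probabilités XLII*. Springer, Berlin. arXiv:0704.0876.

[17] Tanaka, H. (1973). An inequality for a functional of probability distributions and its application to Kac's one-dimensional model of a Maxwellian gas. *Z. Wahrsch. Verw. Gebiete* **27** 47–52.

[18] Taşkesen, B., Shafieezadeh-Abadeh, S., Kuhn, D. and Natarajan, K. (2023). Discrete optimal transport with independent marginals is #P-hard. *SIAM J. Optim.* **33** 589–614.
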